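# Robust Moving-horizon Estimation without Convexity: Dimension-free Global Optimization for Detectable Systems with Blockwise Smooth Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-line effort of moving-horizon estimation when the least-squares cost is not convex. The systems are unconstrained, exponentially detectable and subject to additive disturbances. Their nonlinearities are Lipschitz, have Lipschitz Jacobians, and act on blocks of bounded size between possibly dense linear maps of bounded norm. Three results are proved. (i) Gradient descent, perturbed only where the residual exceeds a fixed threshold, approximates the global minimum in a number of steps that does not depend on the state dimension. Started from a stationary point, its effort is exponential only in the residual energy above the threshold. (ii) A deterministic version gives a globally robustly exponentially stable estimator with no offset. Its number of steps per sample is bounded by a function of the error bound that is independent of the dimension and, up to a logarithm in the exponent, exponential. (iii) On sparse networks of polynomial growth, small persistent noise at every node does not enter the exponent. Under the gap exponential time hypothesis, the exponent in (i) is optimal up to a constant factor.

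## 1 Introduction

We investigate whether gradient steps can solve the nonconvex problem of a moving-horizon estimator (MHE) globally, with an effort that does not grow exponentially with the number of states. We show that they can for a broad class of detectable systems. The effort is governed by the size of the large residuals.

Incremental input/output-to-state stability was introduced as a notion of nonlinear detectability in [2] and characterized in [3]. Its exponential form makes MHE robustly stable for sufficiently long horizons [4, 5], provided that each problem is solved globally, or within a constant factor of the cost of the true trajectory [4]. Cheaper schemes need further assumptions. Real-time iterations have local guarantees [6, 9], the descent methods of [7] rely on observability and additional conditions on the cost, and the suboptimal estimator of [8] requires a robustly stable auxiliary observer. The recent error bound of [10] assumes that the prior error stays bounded.

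Our starting point is the work of Alessandri [1], who proved practical robust stability when the descent stops at a small gradient. That theorem assumes a convex cost. The assumption cannot simply be deleted: in Section 5.1, a scalar detectable system traps the method forever. General global methods do not need convexity, but their bounds are exponential in the number of decision variables. This is so for grids and for Langevin dynamics [11].

We show that detectability makes the convexity inequality used in [1] valid up to terms attached to residuals that exceed a threshold. We call these residuals *defects*. If the gradient fails to point toward a global minimizer, then one of the defects does. Only a few directions must therefore be tried, however large the system is.

The effort is described by a number $\rho$ that is computed at the starting point. One run of noisy gradient descent comes within a fraction $\varepsilon$ of the search radius from a global minimizer with probability at least $\varepsilon^{\rho^2}/4$ (Theorem 1). A deterministic search succeeds always, with an extra logarithm in the exponent (Theorem 2). Theorems 3 and 4 give the resulting estimators, and Theorem 5 gives the lower bound. To our knowledge, these are the first dimension-free global guarantees for nonconvex MHE that require neither an auxiliary observer nor a smallness condition.

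Several ideas come from elsewhere.

- Changing variables in violated constraints, while measuring the distance to an unknown solution, is the principle of the satisfiability algorithms in [13, 14].
- Vavasis [12] approximated quadratic programs with an effort exponential in the number of negative eigenvalues. There the nonconvex subspace is fixed, whereas here it changes with the iterate and may range over the whole space.
- Dimension-free bounds in terms of a Frobenius norm are familiar from [17].
- Noise that grows with the cost is studied in [15].
- Paying for a stabilizing drift by a change of measure is the device of asymptotic coupling [16].
- It is classical that a small product of residual and curvature rules out false minima [18].

Section 2 derives the basic inequality. Section 3 treats the optimization, and Section 4 the stability of the estimators. Section 5 contains two analytical examples, and Section 6 concludes.

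We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|\cdot|_\infty$ for the maximum norm and its induced matrix norm. Moreover, $a\wedge b:=\min(a,b)$ and $a_+:=\max(a,0)$.

## 2 Moving-horizon Estimation with a Nonconvex Cost

Consider

$$x_{t+1}=f(x_t)+w_t,\qquad y_t=h(x_t)+v_t,\qquad t=0,1,\ldots \tag{1}$$

with $x_t,w_t\in\mathbb R^n$ and $y_t,v_t\in\mathbb R^m$, all unconstrained.

**Assumption 1.** There are $\eta\in(0,1)$, $c_x\ge1$ and $c_v,c_w>0$ such that any two solutions of (1) satisfy, for all $t\ge0$,

$$|x_t-x_t'|^2\le c_x\eta^t|x_0-x_0'|^2+\sum_{i=0}^{t-1}\eta^{t-1-i}\big(c_v|h(x_i)-h(x_i')|^2+c_w|w_i-w_i'|^2\big). \tag{2}$$

This is the i-UEIOSS property of [1, Definition 3], used only for pairs of solutions with equal measurement noises.

**Assumption 2.** We have $(f(x),h(x))=Ax+B\varphi(Cx)$, with $\|A\|\le\Lambda$, $\|B\|\le1$ and $\|C\|\le1$. The rows of $C$ are partitioned into blocks $C_j$ of at most $s$ rows, and $\varphi(Cx)=(\varphi_j(C_jx))_j$. Each $\varphi_j$ is $\Lambda$-Lipschitz and has an $\ell_0$-Lipschitz Jacobian, where $\ell_0>0$.

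**Remark 1.** The bounds on $B$ and $C$ are obtained by rescaling $\varphi$. The matrices may be dense, the number of blocks is arbitrary, and neither $\Lambda$ nor $\ell_0$ need be small. Lur'e systems and single-layer recurrent networks with nonlinearities such as $\tanh$, $\sin$ or $\arctan$ have $s=1$. In a sparse network, $s$ is the size of a neighborhood. Every Lipschitz model with a Lipschitz Jacobian is covered with $s=n$.

Fix a horizon $N$, a discount factor $\gamma\in(\eta,1]$ and weights $\mu\ge c_x$, $\nu\ge c_v$, $\omega\ge c_w$. At time $t\ge1$, put $k=t\wedge N$ and renumber the times in the window as $0,\ldots,k$. The prediction $\bar x$ is the initial guess $\bar x_0$ for $t\le N$, and the earlier estimate $\hat x_{t-N|t-N}$ for $t>N$. The cost is

$$J=\frac{\mu\gamma^k}{2}|\hat x_0-\bar x|^2+\frac12\sum_{i=0}^{k-1}\gamma^{k-1-i}\big(\omega|\hat x_{i+1}-f(\hat x_i)|^2+\nu|h(\hat x_i)-y_i|^2\big). \tag{3}$$

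This is one half of the discounted cost of [1], written in terms of the states. We use the variables $z_i=\gamma^{(k-i)/2}\hat x_i$, so that $z_k$ is the estimate of the current state. Then $J(z)=\frac12|R(z)|^2$, where $R$ stacks the weighted residuals in (3). Put

$$c_0=\sqrt{\max(\mu,\nu,\omega)},\quad g=1-\frac\eta\gamma,\quad L=c_0\big(1+2\Lambda\gamma^{-1/2}\big),\quad \ell=c_0\ell_0\gamma^{-(N+1)/2},\quad \kappa=\frac{L^2}{g}\ge1 .$$

None of these constants depends on $n$ or $m$. Only $\ell$ depends on $N$, and it does not when $\gamma=1$.

**Lemma 1.** *Under Assumptions 1 and 2,*

$$R(z)=\mathbf Az+\mathbf B\phi(\mathbf Cz)-b, \tag{4}$$

*where $\|\mathbf B\|,\|\mathbf C\|\le1$, the blocks $\mathbf C_j$ have at most $s$ rows, and each $\phi_j$ is $L$-Lipschitz with an $\ell$-Lipschitz Jacobian. Moreover,*

$$g|z-z'|^2\le|R(z)-R(z')|^2\le L^2|z-z'|^2,\qquad |z_k-z_k'|\le|R(z)-R(z')|. \tag{5}$$

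*Proof.* Let $\mathbf C$ apply $C$ to each of $z_0,\ldots,z_{k-1}$. Let $\mathbf B$ apply $c_0^{-1}\operatorname{diag}(-\sqrt\omega I,\sqrt\nu I)B$ at each of these times. The nonlinearities at time $i$ are

$$u\mapsto c_0\gamma^{(k-1-i)/2}\varphi_j\big(\gamma^{-(k-i)/2}u\big).$$

This gives (4) with the stated constants. The upper bound in (5) holds because $(f,h)$ is $2\Lambda$-Lipschitz.

Denote by $\Delta_{-1}$ the difference between the prior residuals of $z$ and $z'$, and by $\Delta_i$ the difference between their residuals at time $i$. Apply (2) at time $j$ and multiply by $\gamma^{k-j}$ to get

$$|z_j-z_j'|^2\le\sum_{i=-1}^{j-1}(\eta/\gamma)^{j-1-i}|\Delta_i|^2 .$$

Summation over $j$ gives the lower bound in (5). The case $j=k$ gives the last inequality. ∎

**Definition 1.** Let $\theta=g/(2\ell)$, and split $q(z)=\mathbf B^\top R(z)$ into blocks $q_j(z)$ conforming to $\phi$. The *defects*, their total size and the *search radius* at $z$ are

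$$d_j(z)=\big(|q_j(z)|-\theta\big)_+,\qquad D(z)=\Big(\sum_jd_j(z)^2\Big)^{1/2},\qquad r(z)=\frac4g\big(|\nabla J(z)|+2LD(z)\big).$$

All these quantities are by-products of a gradient computation. The function $D$ is $L$-Lipschitz. Since $D\le|R|$ and $|\nabla J|\le L|R|$,

$$r(z)\le12L|R(z)|/g. \tag{6}$$

By (5), $J$ is coercive and thus attains its minimum $J^*$. The next lemma takes the place of convexity.

**Lemma 2.** *For all $z$ and $e$,*

$$\Big|J(z+e)-J(z)-\nabla J(z)^\top e-\tfrac12|R(z+e)-R(z)|^2\Big|\le\frac g4|e|^2+\sum_jd_j(z)\Big(\frac\ell2|\mathbf C_je|^2\wedge2L|\mathbf C_je|\Big). \tag{7}$$

*If $z^*$ is any global minimizer and $e=z^*-z$, then*

$$J(z)-J^*+\frac g4|e|^2\le-\nabla J(z)^\top e+\frac\ell2\sum_jd_j(z)|\mathbf C_je|^2, \tag{8}$$

$$|e|\le r(z),\qquad J(z)-J^*\le g\,r(z)^2/16. \tag{9}$$

*Proof.* Expanding the square shows that the expression inside the absolute value in (7) equals $\sum_jq_j(z)^\top\psi_j$. Here $\psi_j$ is the first-order Taylor remainder of $\phi_j$ at $\mathbf C_jz$ for the increment $\mathbf C_je$. It satisfies

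$$|\psi_j|\le\frac\ell2|\mathbf C_je|^2\wedge2L|\mathbf C_je| .$$

Now (7) follows from $|q_j|\le\theta+d_j$, $\theta\ell/2=g/4$ and $\sum_j|\mathbf C_je|^2\le|e|^2$.

Combining (5) with the first term of the minimum in (7) gives (8). The second term and the Cauchy–Schwarz inequality give

$$J(z)-J^*+\frac g4|e|^2\le\big(|\nabla J(z)|+2LD(z)\big)|e|=\frac g4r(z)|e|,$$

which implies (9). ∎

We also record the following consequence of (5) and (7):

$$J(z+e)\le J(z)+\nabla J(z)^\top e+\tfrac12\big(L^2+g/2+\ell D(z)\big)|e|^2. \tag{10}$$

**Remark 2.** If $D(z)=0$, then (9) reads $J(z)-J^*\le|\nabla J(z)|^2/g$. So a small gradient certifies global near-optimality whenever the returned point has no defects, even if $J$ has many other local minima. The rest of the paper deals with the case in which defects are present.

## 3 From Imperfect to Global Optimization

Assumptions 1 and 2 hold throughout this section. Fix an accuracy $\varepsilon\in(0,1/2]$ and any point $z^c$, called the *center*. A natural choice is the output of a local solver. Put $r_0=r(z^c)$. If $r_0=0$, the center is a global minimizer and is returned at once. Otherwise let $\mathcal B$ be the closed ball of radius $r_0$ about $z^c$, and let $\Pi$ be the projection onto it. By (9), $\mathcal B$ contains every global minimizer. Define

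$$\rho=\max\Big\{2,\ \frac{16\sqrt s\,\ell Lr_0}{g}\Big\},\qquad\bar D=\frac{\theta\rho}{4\sqrt s},\qquad\beta=g(2\kappa+\rho). \tag{11}$$

At a stationary center,

$$\rho=\max\{2,\ 64\kappa\sqrt s\,D(z^c)/\theta\}.$$

Residuals below the threshold then contribute nothing to $\rho$, however numerous they are.

We count *evaluations*, in exact arithmetic. One evaluation computes $J$, $\nabla J$ and the defects at one point and performs an update. It takes $O(N)$ calls of $\varphi$ and its Jacobian, and $O(N)$ products with $A,B,C$ and their transposes.

**Lemma 3.** *For $z\in\mathcal B$, we have $D(z)\le2Lr_0\le\bar D$ and*

$$|\nabla J(z)|^2\le2\beta\big(J(z)-J^*\big). \tag{12}$$

*If $z$ is within $\varepsilon r_0$ of a global minimizer, then*

$$J(z)\le J^*+5\varepsilon L^2r_0^2. \tag{13}$$

*Proof.* We have $D(z^c)\le gr_0/(8L)\le Lr_0$, and $D$ is $L$-Lipschitz. This gives the first claim. Since $\ell\bar D=g\rho/(8\sqrt s)$, the factor in parentheses in (10) is at most $\beta$. Taking $e=-\nabla J(z)/\beta$ there gives (12).

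Finally, apply (7) at the minimizer $z^*\in\mathcal B$, where the gradient vanishes, with $e=z-z^*$. We obtain

$$J(z)-J^*\le\tfrac34L^2|e|^2+2LD(z^*)|e|\le5\varepsilon L^2r_0^2 .\qquad∎$$

Let $\mathbf D(z)$ be the diagonal matrix whose entries are $d_j(z)$ on the rows of block $j$.

> **Algorithm 1** (gradient method with noise on the defects)
>
> 1. Set $a=\dfrac1{8(4\kappa+\rho^2)}$, $\alpha=\dfrac{8a}g$, $K=\Big\lceil\dfrac{\ln(2/\varepsilon^2)}a\Big\rceil$ and $z^0=z^c$.
> 2. For $i=0,\ldots,K-1$, put $r_i=(1-a)^{i/2}r_0$ and $\varsigma_i=4\sqrt a\,r_i/(\theta\rho)$. Draw an independent standard Gaussian vector $\xi^i$ and set
> $$z^{i+1}=\Pi\big(z^i-\alpha\nabla J(z^i)+\varsigma_i\mathbf C^\top\mathbf D(z^i)\xi^i\big).$$
> 3. Return $z^K$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 takes $K\le32(4\kappa+\rho^2)\ln(1/\varepsilon)$ steps. For every global minimizer $z^*$,*

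$$\mathbb P\big(|z^K-z^*|\le\varepsilon r_0\big)\ge\tfrac14\,\varepsilon^{\rho^2}.$$

*Hence, for $\zeta\in(0,1)$, the best of $\lceil4\varepsilon^{-\rho^2}\ln(1/\zeta)\rceil$ independent runs satisfies (13) with probability at least $1-\zeta$.*

*Proof.* Since $\varepsilon\le1/2$ and $a\le1/64$, we have $Ka\le4\ln(1/\varepsilon)$. This is the bound on $K$.

Put $e^i=z^*-z^i$. For the analysis only, introduce a second law $\mathbb Q$ of the noise sequence. Under $\mathbb Q$ and conditionally on the past, $\xi^i$ has identity covariance and is Gaussian with mean

$$\frac{\alpha\ell}{2\varsigma_i}\mathbf Ce^i .$$

We show that the method converges under $\mathbb Q$, and then that $\mathbb Q$ is not far from $\mathbb P$.

Fix $i$, write $z=z^i$ and $e=e^i$, and let $u=\frac\ell2\mathbf C^\top\mathbf D(z)\mathbf Ce$. Under $\mathbb Q$, the noise term has conditional mean $\alpha u$. By (8),

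$$(\nabla J(z)-u)^\top e\le-(J(z)-J^*)-\frac g4|e|^2 .$$

Also $|u|\le\ell\bar D|e|/2\le g\rho|e|/16$. Since $\alpha\le1/(2\beta)$ and $\alpha g\rho^2\le1$, inequality (12) yields

$$\alpha^2|\nabla J(z)-u|^2\le2\alpha(J(z)-J^*)+\frac{\alpha g}4|e|^2 .$$

Each row of $\mathbf C$ has norm at most one. The trace of the conditional covariance of the noise term is therefore at most

$$\varsigma_i^2\,s\,D(z)^2\le\varsigma_i^2\,s\,\bar D^2=ar_i^2 .$$

It is this bound that is free of the dimension. The projection does not increase the distance to $z^*$, so

$$\mathbb E_{\mathbb Q}|e^{i+1}|^2\le(1-2a)\,\mathbb E_{\mathbb Q}|e^i|^2+ar_i^2 .$$

By induction, $\mathbb E_{\mathbb Q}|e^i|^2\le r_i^2$. As $r_K^2\le\varepsilon^2r_0^2/2$, Markov's inequality shows that the event $S=\{|e^K|\le\varepsilon r_0\}$ has $\mathbb Q(S)\ge1/2$.

By the chain rule for relative entropy,

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\sum_{i<K}\frac{\alpha^2\ell^2}{8\varsigma_i^2}\,\mathbb E_{\mathbb Q}|\mathbf Ce^i|^2\le\frac{Ka\rho^2}8\le\frac{\rho^2}2\ln\frac1\varepsilon .$$

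The data-processing inequality, applied to the indicator of $S$, gives

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathbb Q(S)\ln\frac1{\mathbb P(S)}-\ln2 .$$

Thus $\mathbb P(S)\ge\varepsilon^{\rho^2}/4$. The last claim follows from independence and Lemma 3. ∎

Worst-case stability calls for a method that never fails. Call block $j$ *active* at $z$ if $d_j(z)\ge\theta/2$. We replace the noise by a choice among the rows of the active blocks.

> **Algorithm 2** (gradient method with branching on the defects)
>
> Set $\bar a=g/(8\beta)$. Traverse the following tree of pairs $(z,r)$, whose root is $(z^c,r_0)$, and return the visited point of least cost.
>
> A pair with $r\le\varepsilon r_0$ is a leaf. Any other pair has these children:
>
> 1. the pair $\big(\Pi(z-\nabla J(z)/\beta),\ r\sqrt{1-\bar a}\big)$;
> 2. the pairs $\big(\Pi(z\pm r\mathbf c/\rho),\ r\sqrt{1-\rho^{-2}}\big)$, for both signs and every row $\mathbf c^\top$ of every block $\mathbf C_j$ that is active at $z$.

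**Theorem 2.** *Under Assumptions 1 and 2, the output of Algorithm 2 satisfies (13). The number of evaluations is at most*

$$(1/\varepsilon)^{\,4\rho^2\ln(16\kappa\rho^3)}. \tag{14}$$

*Proof.* Fix a global minimizer $z^*$. Call a pair $(z,r)$ *good* if $e=z^*-z$ satisfies $|e|\le r$. The root is good by (9). We claim that every good pair that is not a leaf has a good child. As before, the projection can be ignored.

Put $T=\sum_{j\text{ active}}d_j(z)|\mathbf C_je|^2$. The inactive blocks contribute at most $g|e|^2/8$ to the right-hand side of (8). Hence

$$-\nabla J(z)^\top e\ge J(z)-J^*+\frac g8|e|^2-\frac\ell2T .$$

Suppose first that $T\le\theta|e|^2/4$. Then $\ell T/2\le g|e|^2/16$, and (12) gives

$$|e+\nabla J(z)/\beta|^2\le(1-\bar a)|e|^2 .$$

So the first child is good.

Suppose instead that $T>\theta|e|^2/4$. Let $M$ be the largest value of $|\mathbf c^\top e|$ over the rows of the active blocks. By the Cauchy–Schwarz inequality,

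$$T\le M\sqrt s\,\bar D\,|e|=M\theta\rho|e|/4 .$$

Thus $M>|e|/\rho$. For a maximizing row and the appropriate sign, $|\mathbf c|\le1$ implies

$$|e\mp r\mathbf c/\rho|^2\le|e|^2-\frac{2r|e|}{\rho^2}+\frac{r^2}{\rho^2}.$$

The right-hand side is convex in $|e|\in[0,r]$. Since $\rho\ge2$, it is at most $r^2(1-\rho^{-2})$ at both endpoints. So this child is good, and the claim is proved.

The radii decrease geometrically, so some leaf is good. Lemma 3 then gives (13).

It remains to count the pairs. At any point of $\mathcal B$, at most $4\bar D^2/\theta^2=\rho^2/(4s)$ blocks are active. A pair therefore has at most $\rho^2/2$ children of the second kind. Let $P=\rho^2\ln(\rho^2/\bar a)\ge1$, and give $(z,r)$ the weight $r^{2P}$. The total weight of its children is at most

$$r^{2P}\Big((1-\bar a)^P+\frac{\rho^2}2e^{-P/\rho^2}\Big)\le(1-\bar a/2)\,r^{2P}.$$

The whole tree thus weighs at most $2r_0^{2P}/\bar a$. Every internal pair weighs more than $(\varepsilon r_0)^{2P}$ and has at most $\rho^2$ children. The number of pairs is consequently at most

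$$1+\frac{2\rho^2}{\bar a}\varepsilon^{-2P}\le3e^{P/4}\varepsilon^{-2P}\le\varepsilon^{-4P}.$$

Finally, $\rho^2/\bar a=8\rho^2(2\kappa+\rho)\le16\kappa\rho^3$. ∎

**Remark 3.** For fixed $\varepsilon$, $\zeta$ and $\kappa$, Theorem 1 requires $2^{O(\rho^2)}$ evaluations. This is constant for bounded $\rho$, and polynomial in $n$ for $\rho^2=O(\ln n)$. With $\gamma=1$, the constants do not depend on the horizon either, so both theorems apply uniformly to full information estimation.

## 4 Robust Stability and On-line Effort

### 4.1 Disturbances of Arbitrary Size

Let $z^{\rm in}$ be the open-loop trajectory $\hat x_0=\bar x$, $\hat x_{i+1}=f(\hat x_i)$. This is also the starting point used in [1].

**Lemma 4.** *Under Assumption 2, there is $c_N\ge1$, depending only on $N,\gamma,\mu,\nu,\omega,\Lambda$, with the following property. For every $z$, there is a $c_N$-Lipschitz map $\Psi$ such that $\Psi(0)=0$ and $\Psi(R(z))=R(z^{\rm in})$. In particular, $|R(z^{\rm in})|\le c_N|R(z)|$.*

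*Proof.* Let $\hat x_i$ be the states represented by $z$. Up to fixed nonzero weights, $R(z)$ lists

$$u_0=\bar x-\hat x_0,\qquad\hat w_i=\hat x_{i+1}-f(\hat x_i),\qquad\hat v_i=y_i-h(\hat x_i).$$

The open-loop states are $\hat x_i+u_i$, where

$$u_{i+1}=f(\hat x_i+u_i)-f(\hat x_i)-\hat w_i .$$

Their only nonzero residuals are weighted copies of $h(\hat x_i+u_i)-h(\hat x_i)-\hat v_i$. Hold the $\hat x_i$ fixed and regard $(u_0,\hat w,\hat v)$ as free variables. These formulas then define $\Psi$, through at most $N$ Lipschitz steps. ∎

For $\lambda\in(0,1)$, put

$$E_t=\mu\lambda^t|x_0-\bar x_0|^2+\sum_{i=0}^{t-1}\lambda^{t-1-i}\big(\nu|v_i|^2+\omega|w_i|^2\big). \tag{15}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that $4\mu\gamma^N<1$. Choose $\delta\in(0,1]$ such that*

$$\lambda:=\gamma\big((2+\delta)^2\mu\big)^{1/N}<1,$$

*and put $\varepsilon=\delta/(1440\kappa^2c_N^2)$. At each time, run Algorithm 2 from $z^{\rm in}$, or from any center with $r(z^c)\le r(z^{\rm in})$. Denote its output by $\hat z$ and set $\hat x_{t|t}=\hat z_k$. Then the following hold for all initial errors, all disturbances and all $t\ge1$.*

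1. *The cost is nearly optimal: $J(\hat z)\le(1+\delta)J^*$.*
2. *The estimator is exponentially robustly stable: $|x_t-\hat x_{t|t}|^2\le(2+\delta)^2E_t$.*
3. *Algorithm 2 makes at most*
$$\exp\big(c\,(1+s\ell_0^2E_t)\ln(2+s\ell_0^2E_t)\big)$$
*evaluations, where $c$ depends only on $\eta,\gamma,\mu,\nu,\omega,\Lambda,N,\delta$.*

*Proof.* By (6) and Lemma 4,

$$r_0\le12Lc_N|R(z)|/g\quad\text{for every }z. \tag{16}$$

Take $z=z^*$ and use Theorem 2. This gives $J(\hat z)-J^*\le1440\,\varepsilon\kappa^2c_N^2J^*=\delta J^*$, which is the first claim.

Let $p_t$ be the residual of the true trajectory at time $t$. In the original time indices,

$$|p_t|^2=\mu\gamma^k|x_{t-k}-\bar x|^2+\sum_{i=t-k}^{t-1}\gamma^{t-1-i}\big(\nu|v_i|^2+\omega|w_i|^2\big).$$

The first claim implies $|R(\hat z)|\le(1+\delta)|p_t|$. The last inequality in (5) therefore yields

$$|x_t-\hat x_{t|t}|\le(2+\delta)|p_t| .$$

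We show by induction that $|p_t|^2\le E_t$. For $t\le N$, this follows from $\gamma\le\lambda$. For $t>N$, the prior term is at most

$$\mu\gamma^N(2+\delta)^2E_{t-N}=\lambda^NE_{t-N},$$

and adding the disturbances in the window gives at most $E_t$. This proves the second claim.

Finally, apply (16) to the true trajectory. By (11), $\rho^2\le4+c's\ell_0^2E_t$, where $c'$ depends only on the listed parameters. The third claim follows from (14). ∎

**Remark 4.** The horizon condition has the same form as that for exact minimization in [1, 5]. In contrast with [1, Theorem 3], the cost need not be convex and the error bound has no offset. The same quantity $E_t$ bounds both the error and the effort, so the extra work caused by a poor initial guess dies out with the transient.

### 4.2 Networks with Noise at Every Node

If each of $n$ nodes is noisy, then $E_t$ is typically proportional to $n$, and the dimension returns through the third claim of Theorem 3. We now remove this effect for sparse networks.

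**Assumption 3.** Each scalar component of $(f,h)$ depends on at most $s$ state coordinates, is $\Lambda$-Lipschitz, and has an $\ell_0$-Lipschitz gradient. Each coordinate enters at most $s$ components. Join two coordinates if they enter a common component, or if one enters the update of the other. In the resulting graph, every ball of radius $i\ge1$ has at most $c_G\,i^{n_G}$ vertices.

Chains and lattices with finite-range interactions are examples. Assumption 2 follows, with $A=0$, $B=I$ and $C_j$ equal to $s^{-1/2}$ times a selection matrix. The constants $\Lambda$ and $\ell_0$ become $\sqrt s\Lambda$ and $s\ell_0$. We use this representation, in which $|R(z)|_\infty\le\theta$ implies $D(z)=0$.

The maps $f$ and $h$ are now also Lipschitz in the maximum norm. After enlarging $c_N$, the same is true of $\Psi$ in Lemma 4, with constant $c_N$. All constants in this subsection are independent of $n$ and $m$.

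**Lemma 5.** *Under Assumptions 1 and 3, there are $a_0\ge1$, independent of $N$, and $\sigma_1>0$ with the following property. For any vector $\tilde b$, put $\tilde R=R-\tilde b$ and $\tilde J=\frac12|\tilde R|^2$. Suppose that $|\tilde R(z^0)|_\infty\le\sigma\le\sigma_1$. Then the iterates $z^{i+1}=z^i-\nabla\tilde J(z^i)/(2L^2)$ satisfy*

$$|z^i-z^0|_\infty\le a_0\sigma,\qquad|\tilde R(z^i)|_\infty\le\theta,\qquad|\nabla\tilde J(z^i)|^2\le4L^2\Big(1-\frac1{4\kappa}\Big)^i\tilde J(z^0).$$

*They converge to a point $z^\flat$ such that*

$$\tilde J(z)\ge\tilde J(z^\flat)+\frac g4|z-z^\flat|^2\quad\text{for all }z. \tag{17}$$

*Proof.* Let $G(z)$ be the Jacobian of $R$. Each of its rows and columns has at most $s+1$ nonzero entries. In the maximum norm, $G$ and $G^\top$ are therefore bounded by $L_1=\sqrt{s+1}\,L$ and are $\ell_1$-Lipschitz for some constant $\ell_1$.

Put $\alpha=1/(2L^2)$ and $H=G(z^0)^\top G(z^0)$. By (5), $\|I-\alpha H\|\le1-1/(2\kappa)$. The matrix $H$ couples only variables at distance at most one in both time and the graph. For $i\ge1$, a row of $(I-\alpha H)^i$ thus has at most $(2i+1)c_Gi^{n_G}$ nonzero entries. As in the classical estimates for inverses of band matrices [19], it follows that

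$$\alpha\sum_{i\ge0}\big|(I-\alpha H)^i\big|_\infty\le\Gamma:=\alpha+\alpha\sum_{i\ge1}\sqrt{(2i+1)c_Gi^{n_G}}\Big(1-\frac1{2\kappa}\Big)^i<\infty .$$

The constant $\Gamma$ does not depend on $N$.

Write $\tilde R(z^0+u)=\tilde R(z^0)+\bar Gu$, where $\bar G$ is the average of $G$ along the segment. Then

$$\nabla\tilde J(z^0+u)=Hu+F(u),\qquad|F(u)|_\infty\le L_1\sigma+2L_1\ell_1|u|_\infty^2 .$$

For $u^i=z^i-z^0$, variation of constants gives

$$|u^i|_\infty\le\Gamma\max_{j<i}|F(u^j)|_\infty .$$

Take $a_0=\max(1,2\Gamma L_1)$, and choose $\sigma_1$ so that $2\ell_1a_0^2\sigma_1\le1$ and $(1+L_1a_0)\sigma_1\le\theta$. Induction gives $|u^i|_\infty\le a_0\sigma$, and hence $|\tilde R(z^i)|_\infty\le\theta$.

Lemma 2 applies to $\tilde R$, which has no defects at any iterate. By (10), each step lowers $\tilde J$ by at least $|\nabla\tilde J|^2/(4L^2)$. By (9), $|\nabla\tilde J|^2\ge g(\tilde J-\min\tilde J)$. These two inequalities give the stated decay of the gradient, and so the iterates converge. The limit is stationary and has no defects, so (17) follows from (5) and (7). ∎

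Given a tolerance $\tau\in(0,1]$, we select the center in two steps.

1. Clip every entry of $R(z^{\rm in})$ to $[-\sigma_1,\sigma_1]$, and let $\tilde b$ be the part removed.
2. Run the iteration of Lemma 5 from $z^{\rm in}$ until $|\nabla\tilde J|\le\tau$. The last iterate is $z^c$.

The second step uses the termination criterion of [1], applied to the clipped problem.

**Theorem 4.** *Let Assumptions 1 and 3 hold and let $\gamma<1$. There is $N_0$ such that, for each $N\ge N_0$, there are $\varepsilon,\sigma_0,c>0$ and $\lambda\in(0,1)$ with the following property. None of these constants depends on $n$, $m$ or $\tau$.*

*Suppose that the initial error and the disturbances split as*

$$x_0-\bar x_0=e_0^\flat+e_0^\sharp,\qquad w_t=w_t^\flat+w_t^\sharp,\qquad v_t=v_t^\flat+v_t^\sharp,$$

*where all $\flat$ parts have maximum norm at most $\sigma\le\sigma_0$ and the $\sharp$ parts are arbitrary. Let $E_t^\sharp$ be (15) formed with the $\sharp$ parts. Then the estimator that runs Algorithm 2 from the center just described satisfies*

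$$x_t-\hat x_{t|t}=e_t^\flat+e_t^\sharp,\qquad|e_t^\flat|_\infty\le c\sigma,\qquad|e_t^\sharp|^2\le c\,(E_t^\sharp+\tau^2).$$

*Its number of evaluations at time $t$, including the selection of the center, is at most*

$$c\ln\frac{n+m}\tau+\exp\big(c\,(1+E_t^\sharp)\ln(2+E_t^\sharp)\big).$$

*The estimator does not need to know the splitting.*

*Proof.* Put $a_1=a_0c_0$ and $c_1=50L^2/g^2$. Choose $N_0$ so that $a_1^2\gamma^{N_0}\le1$ and $c_1\mu\gamma^{N_0}\le1/2$. For $N\ge N_0$, set

$$\lambda=\gamma(c_1\mu)^{1/N}<1,\qquad\sigma_0=\frac{\sigma_1}{c_0c_N},\qquad\varepsilon=\frac1{2880\,\kappa c_N^2}.$$

We prove by induction on $t\ge1$ that the error has a splitting with

$$|e_t^\flat|_\infty\le a_1\sigma,\qquad|e_t^\sharp|^2\le c_1(E_t^\sharp+\tau^2)+2\tau^2/g^2. \tag{18}$$

*Splitting the residual.* The splittings of the prior error and of the disturbances divide the residual of the true trajectory as $p=p^\flat+p^\sharp$. They give

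$$|p^\flat|_\infty\le c_0\sigma,\qquad|p^\sharp|^2\le E_t^\sharp+\tau^2. \tag{19}$$

For $t\le N$, this is immediate. For $t>N$, use (18) at time $t-N$. The first bound follows from $\gamma^{N/2}a_1\le1$. For the second, the prior contributes at most

$$\lambda^N(E_{t-N}^\sharp+\tau^2)+2\mu\gamma^N\tau^2/g^2\le\lambda^NE_{t-N}^\sharp+\tau^2,$$

because $\lambda^N\le1/2$ and $2\mu\gamma^N/g^2\le1/(50L^2)$.

*The search radius.* Apply Lemma 4 to the true trajectory. We have $R(z^{\rm in})=\Psi(p)$ and $|\Psi(p^\flat)|_\infty\le\sigma_1$. The norm of $\tilde b$ is the distance from $R(z^{\rm in})$ to the cube of radius $\sigma_1$. Hence

$$|\tilde b|\le|\Psi(p)-\Psi(p^\flat)|\le c_N|p^\sharp| .$$

At the center, $|\tilde R|_\infty\le\theta$ by Lemma 5. Thus $D(z^c)\le|\tilde b|$ and $|\nabla J(z^c)|\le\tau+L|\tilde b|$, so that

$$r_0\le\frac4g\big(\tau+3Lc_N|p^\sharp|\big). \tag{20}$$

*The error.* Apply Lemma 5 once more, now with the shift $p^\sharp$ and starting at the true trajectory. This use of the lemma belongs only to the analysis. Write $J^\flat=\frac12|R-p^\sharp|^2$ for the shifted cost and $z^\flat$ for the limit. Define

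$$e_t^\flat=x_t-z_k^\flat,\qquad e_t^\sharp=z_k^\flat-\hat z_k .$$

The first bound in (18) follows from Lemma 5 and (19).

The function $J-J^\flat$ is $L|p^\sharp|$-Lipschitz. With $U=|\hat z-z^\flat|$, inequalities (17) and (13) give

$$\frac g4U^2-L|p^\sharp|U\le J(\hat z)-J(z^\flat)\le5\varepsilon L^2r_0^2 .$$

Using (20) and $\sqrt{20\varepsilon\kappa}=1/(12c_N)$, we obtain

$$U\le\frac{4L|p^\sharp|}g+\sqrt{20\varepsilon\kappa}\,r_0\le\frac{5L|p^\sharp|+\tau}g .$$

Together with (19), this proves the second bound in (18).

*The effort.* We have $2\tilde J(z^{\rm in})\le(N+1)(n+m)\sigma_1^2$. By Lemma 5, the selection of the center takes $O(\ln((n+m)/\tau))$ steps. By (11), (19) and (20), $\rho^2=O(1+E_t^\sharp)$. Theorem 2 completes the proof. ∎

For example, suppose that small noise acts at every node and that a bounded number of bounded faults occur at unknown nodes at each time. If the initial error is of the same kind, the work per sample is $O(n\ln n)$ for fixed $\tau$, counting the evaluation of a component of the model or its gradient as one operation.

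## 5 Examples

### 5.1 A Detectable System That Traps the Gradient Method

Let $f(x)=Ux$ with any matrix $U$ such that $\|U\|\le1$, and let

$$h(x)=(x+\sin x,\ \sin x),$$

where the sine acts componentwise. The state is the difference between the two halves of $h(x)$. Hence (2) holds for every $\eta\in(0,1)$, with $c_x=1$, $c_v=4$ and $c_w=2$. Assumption 2 holds with $s=1$ and absolute constants.

Take $n=1$, $U=1$, $x_0=0$, $\bar x_0=\pi$ and no disturbances. Then

$$h(\pi)-y_i=(\pi,0),\qquad h'(\pi)=(0,-1),\qquad h''(\pi)=0 .$$

The constant trajectory $\hat x_i=\pi$ is therefore stationary for (3), and its Hessian is positive definite. This is true for every horizon, every discount factor and all weights $\mu,\nu,\omega$. The gradient method of [1] starts at this trajectory and stops there, whatever its tolerance. It returns $\hat x_{t|t}=\pi$ forever.

The estimator of Theorem 3 converges exponentially. For arbitrary $n$ and dense $U$, suppose that there are no disturbances and that the initial guess is wrong by $\pi$ in $j$ unknown coordinates. Then it makes $\exp(O(j\ln(j+1)))$ evaluations per sample, independently of $n$.

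### 5.2 A Family for Which the Exponent Is Necessary

We use two standard complexity hypotheses, both for randomized algorithms and in their bounded-occurrence forms. They concern formulas with $n$ variables, three literals per clause and at most $\Delta$ occurrences of each variable, for a suitable constant $\Delta$.

- The *exponential time hypothesis* (ETH) states that satisfiability cannot be decided in time $2^{o(n)}$ [20].
- The *gap exponential time hypothesis* (Gap-ETH) states that, for some $u_0>0$, satisfiable formulas cannot be distinguished in time $2^{o(n)}$ from those for which every assignment violates at least $u_0n$ clauses [21, 22].

**Theorem 5.** *Consider finding $z$ with $J(z)\le(1+\delta)J^*$ for explicitly given systems satisfying Assumptions 1 and 2. Let $\rho$ be computed at $z^{\rm in}$. The following hold even for $s=N=\gamma=1$ and fixed values of all the constants in these assumptions.*

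1. *Under ETH, no algorithm runs in time $2^{o(\rho^2)}\operatorname{poly}(n,1/\delta)$.*
2. *Under Gap-ETH, there is a fixed $\delta>0$ for which no algorithm runs in time $2^{o(\rho^2)}\operatorname{poly}(n)$.*

*Proof.* Put $\chi(u)=u^2$ for $|u|\le2$, and $\chi(u)=4|u|-4$ otherwise. Given a formula, let $S_j(x)$ be the sum of the three signed variables in clause $j$. On $\{-1,1\}^n$, the clause is satisfied exactly when $S_j\ge-1$.

Take $f=0$. Let $h$ have the components $\chi(x_i)$, one for each variable, and $\chi((-1-S_j(x))_+)$, one for each clause. Assumption 1 holds with $\eta=1/2$ and unit gains. The matrix formed by the $x_i$ and the $S_j$ has norm at most $\sqrt{1+3\Delta}$. So Assumption 2 holds with $s=1$ and constants depending only on $\Delta$.

Use unit weights and $\bar x=0$. Let the measured outputs be $3/2$ for the variables and $0$ for the clauses. Then $J(z^{\rm in})=9n/8$, so $\rho^2=O(n)$ by (6) and (11).

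A coordinate $u$ of $\hat x_0$ contributes $u^2+(\chi(u)-3/2)^2$ to $2J$. This equals $5/4+(u^2-1)^2$ for $|u|\le2$, and exceeds $5/4+9$ otherwise. Hence $J^*=5n/8$ if the formula is satisfiable.

Now suppose that every assignment violates at least $V$ clauses. Round any $\hat x_0$ to its signs. Each violated clause falls into one of two cases.

- It contains a coordinate of modulus at most $1/2$, whose contribution exceeds $5/4$ by at least $9/16$.
- It has $S_j(\hat x_0)\le-3/2$, and contributes at least $1/16$ itself.

A coordinate is charged by at most $\Delta$ clauses. Thus

$$J^*\ge\frac{5n}8+\frac V{32\Delta}.$$

Any relative accuracy $\delta<V/(20\Delta n)$ distinguishes the two situations. Take $V=1$ for the first claim and $V=u_0n$ for the second. ∎

For fixed $\delta$, Theorem 1 and (16) solve this problem with $2^{O(\rho^2)}$ evaluations. Under Gap-ETH, that exponent is therefore optimal up to a constant factor. Theorem 5 concerns the minimization of the cost. It is not a lower bound for every robustly stable estimator.

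## 6 Conclusion

For exponentially detectable systems with Lipschitz, blockwise smooth nonlinearities, the convexity assumption of [1] can be replaced by a search over the large residuals. The number of gradient evaluations is independent of the state dimension. The resulting estimator is nearly optimal at every sample and globally robustly stable without offset. On sparse networks of polynomial growth, small distributed noise adds only a logarithmic number of evaluations.

The constants in our bounds are conservative, and the algorithms have not been tested numerically. State constraints, nonsmooth models, multiplicative noise and non-exponential detectability are not covered. A natural next question is whether distant defects in a network can be optimized separately while retaining global near-optimality, so that their costs add instead of multiplying.
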